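\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}

\title{Minimax bounds for a linear conditional mean restriction with a missing regressor and a vanishing selection probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a linear mean regression in which one regressor is observed with a known probability $\pi(Y)$ that depends only on the response. The variables are bounded, their density is bounded above and below, and the slope of the missing regressor stays away from zero. For every measurable $\pi$ and every sample size $n\geq2$ we determine the minimax risk, up to constants that depend on neither. The rate $n^{-1/2}$ is attainable if and only if $1/\pi$ is integrable. Beyond this point the conditional restriction can no longer always be approximated by a fixed number of unconditional ones. If $\pi$ has a double zero at a level crossed by all the regression functions, the rate is $n^{-3/7}\log n$, while no fixed finite set of instruments does better than $n^{-1/3}$. With a single regressor we also find the best rate for each number of instruments. A number of order $n^{1/5}$ always recovers the conditional rate, and the exponent $1/5$ is sharp.
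\end{abstract}

\section{The model}\label{sec:model}

A regression whose regressor is recorded for only part of the sample is a standard example of a model with several conditional moment restrictions. It arises in two-phase studies, where an expensive variable is measured on units chosen according to their response. The efficiency theory goes back to Robins, Rotnitzky and Zhao (1994); see also Yu and Nan (2006). It takes the selection probability to be bounded away from zero. Yet designs that favor extreme responses, like those of Tao, Zeng and Lin (2020), make this probability small or null at central values.

Here we ask what can be achieved when the selection probability has no positive lower bound. Let $Y\in[-1,1]$ and $X=(X_1,\ldots,X_d)\in[0,1]^d$ satisfy
\begin{equation}\label{cond}
E[Y-m_\alpha(X)\mid X]=0,\qquad m_\alpha(x)=\alpha_0+\alpha_1x_1+\cdots+\alpha_dx_d .
\end{equation}
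The data are $n\geq 2$ independent copies of $(Y,\delta,\delta X_1,X_2,\ldots,X_d)$, where $\delta\in\{0,1\}$. Let $\nu$ be the uniform probability on $[-1,1]$ and fix $0<r<\bar r<1$. We work under three assumptions.

\begin{description}
\item[Assumption S.] $P(\delta=1\mid X,Y)=\pi(Y)$, where $\pi:[-1,1]\to[0,1]$ is a known measurable function.
\item[Assumption R.] $\alpha$ belongs to the set $\Theta$ defined by $m_\alpha(x)\in[-\bar r,-r]$ whenever $x_1=0$, and $m_\alpha(x)\in[r,\bar r]$ whenever $x_1=1$.
\item[Assumption D.] $(X,Y)$ has a density $p$ with respect to $dx\,\nu(dy)$, with $1/M\leq p\leq M$. Here $M\geq M_0$, a constant that depends only on $\bar r$ and is given in section \ref{sec:main}.
\end{description}

By Assumption R, the regression function crosses every level in $[-r,r]$ as the missing regressor varies. No smoothness is imposed on $p$ or $\pi$, and $\pi$ may vanish on any set.

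Hristache and Patilea (2011), HP hereafter, treat such models through the seemingly unrelated restrictions
\begin{equation}\label{hp}
E\Big[\frac{\delta}{\pi(Y)}\{Y-m_\alpha(X)\}\;\Big|\;X\Big]=0,\qquad
E\Big[\frac{\delta}{\pi(Y)}-1\;\Big|\;Y,X_2,\ldots,X_d\Big]=0 .
\end{equation}
Two of their results concern us. First, when $\inf\pi>0$, the efficient instrument is the fixed point of a contraction. Second, under regularity conditions that include a nonsingular information matrix, the information in a system of conditional restrictions is the limit of the information in finite systems of unconditional ones. For a single restriction, see Chamberlain (1987) and Donald, Imbens and Newey (2003). In regular cases one therefore loses arbitrarily little by replacing (\ref{cond}) with
\begin{equation}\label{uncond}
E[w_s(X)\{Y-m_\alpha(X)\}]=0,\qquad s=1,\ldots,k,
\end{equation}
for a large but fixed number of instruments $w_s$.

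We show how far these two conclusions extend under Assumptions S, R and D. The condition $\inf\pi>0$ can be weakened to $\int d\nu/\pi<\infty$ and no further: otherwise no estimator has a risk of order $n^{-1/2}$ uniformly over the model. Past that boundary, every fixed system (\ref{uncond}) may lose a power of $n$. Both lower bounds come from one formula, which gives the order of the minimax risk under (\ref{cond}) for every $\pi$. When $d=1$ it also gives the order of the minimax risk under the best system (\ref{uncond}), for every $k$. When $d\geq2$ our lower and upper bounds on the number of instruments do not match.

The closest earlier results concern a mean or a treatment effect under weak overlap. Khan and Tamer (2010) showed that the rate $n^{-1/2}$ can fail there; see Ma and Wang (2020) and Dorn (2025) for inference. Ma, Zhu, Jiao and Wainwright (2022), following Wang, Agarwal and Dud\'{\i}k (2017), found the minimax risk for any known sampling probabilities on a finite set. Mou, Ding, Wainwright and Bartlett (2023) gave lower bounds for convex symmetric classes of regression functions, and matching estimators for kernel classes. The quantity $A(1/n)$ below is the analogue of their rates, a modulus of continuity in the sense of Donoho and Liu (1991). We find that it is the right rate for a fixed system (\ref{uncond}), but not in general for (\ref{cond}). For missing regressors, Risebrow and Berrett (2026) obtain minimax rates when missingness is unrelated to the data values, and Fankhauser and Peled (2026) characterize identified sets under conditional restrictions. We know of no earlier minimax rate for (\ref{cond}) with a vanishing, response-dependent selection probability.

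Section \ref{sec:main} states the bounds and proves the lower ones. Section \ref{sec:est} constructs an estimator that attains them. Section \ref{sec:appl} computes the rates for two families of designs. The remaining proofs and the contraction property are in the Appendix.

\section{The main results}\label{sec:main}

We begin with notation. Let $\cP$ be the set of pairs $(\alpha,p)$ that satisfy Assumptions R and D and equation (\ref{cond}). For a family $w=(w_1,\ldots,w_k)$ of integrable functions on $[0,1]^d$, define $\cP(w)\supset\cP$ in the same way, with (\ref{uncond}) in place of (\ref{cond}). The instruments may depend on $n$ and $\pi$, but not on the data. For any of these models $\mathcal{Q}$, the minimax risk is
\[
\cR_n(\mathcal{Q})=\inf_{\widehat\alpha}\ \sup_{(\alpha,p)\in\mathcal{Q}}E|\widehat\alpha-\alpha| .
\]
Let $w^{(k)}$ be the family of indicators of the $k^d$ cubes of side $1/k$ that partition $[0,1]^d$. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$, $r$, $\bar r$ and $M$.

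For $|m|\leq\bar r$, let $g(\cdot\mid m)$ be the $\nu$-density proportional to $e^{\lambda y}$, with $\lambda$ chosen so that its mean is $m$. There is a constant $K=K(\bar r)$ such that $1/K\leq g\leq K$. We take $M_0=4K$ in Assumption D.

\subsection{A general lemma}

For $\kappa>0$ and a bounded function $v$ on $[-1,1]$, put
\[
U_\kappa=\Big\{u:\ |u|\leq1,\ \int\pi u^2\,d\nu\leq\kappa\Big\},\qquad
N_\kappa(v)=\max_{u\in U_\kappa}\int uv\,d\nu .
\]
The set $U_\kappa$ is convex, symmetric and weakly compact in $L^2(\nu)$, and $N_\kappa$ is a norm. The design enters our bounds through the two functions
\[
A(\kappa)=N_\kappa(1),\qquad B(\kappa)=\min_{|c|\leq r}N_\kappa(y-c).
\]
One can view $u$ as a perturbation of the law of $Y$, and $\kappa$ as a limit on how visible it is in the complete cases. Then $A$ is the mass that can be hidden, and $B$ is the first moment that can be hidden about the most favorable level $c$.

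The next lemma is proved in the Appendix. Part (b) is a standard duality, whose left side corresponds to the convex program of Ma, Zhu, Jiao and Wainwright (2022).

\begin{lemma}\label{lem:N}
Let $\kappa>0$, $A=A(\kappa)$ and $B=B(\kappa)$.
\begin{enumerate}
\item[(a)] For $\lambda\geq1$, $N_\kappa\leq N_{\lambda\kappa}\leq\sqrt\lambda\,N_\kappa$. Moreover,
\[
\max\{A^2/4,\ (1\wedge\sqrt\kappa)/2\}\leq B\leq A\leq1 .
\]
\item[(b)] For every bounded $v$ there is a bounded function $\omega$ such that
\[
\int|v-\pi\omega|\,d\nu+\Big(\kappa\int\pi\omega^2\,d\nu\Big)^{1/2}\leq N_\kappa(v).
\]
\item[(c)] Let $c^*$ minimize $N_\kappa(y-c)$ over $c\in\mathbb{R}$, let $B^*$ be the minimum, and let $D$ be the distance from $c^*$ to $[-r,r]$. Then $B\leq B^*+AD$ and $AD\leq2B$. There exist $u_0,u_1\in U_\kappa$ such that, for every real $m$,
\begin{equation}\label{u01}
\int(y-m)u_0\,d\nu=-\frac A2\,(m-c^*),\qquad\int(y-m)u_1\,d\nu=B^* .
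\end{equation}
\end{enumerate}
\end{lemma}

\subsection{Minimax bound}

Suppose that $\pi$ is small near a level $c$. Mass hidden near $y=c$ changes the moment in (\ref{cond}) in proportion to $m_\alpha(x)-c$, so it has little effect on the slab $\{|m_\alpha(x)-c|\leq b\}$. This slab contains about $nb$ observations, which corresponds to $\kappa=1/(nb)$. The moment on the slab is then uncertain by about $bA(\kappa)+B(\kappa)$. We choose the width that balances these two terms.

Let
\[
F_n(b)=\frac{B(1/(nb))}{b\,A(1/(nb))},\qquad b>0 .
\]
By Lemma \ref{lem:N}(a), $F_n$ is positive and continuous, $F_n(1)\leq1$, and
\begin{equation}\label{mono}
F_n(\lambda b)\leq\lambda^{-1/2}F_n(b),\qquad\lambda\geq1 .
\end{equation}
Hence there is a unique $b_n\in(0,1]$ with $F_n(b_n)=1$. For $b\geq b_n$ and $\kappa=1/(nb)$ we have
\begin{equation}\label{BA}
B(\kappa)\leq bA(\kappa)\qquad\text{and}\qquad A(\kappa)\leq4b,
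\end{equation}
the second inequality because $A^2\leq4B$. Finally, define
\[
\psi_n(b)=b\,A\Big(\frac1{nb}\Big)\log\frac eb,\qquad b_{n,k}=\max(b_n,1/k).
\]

\begin{theorem}\label{thm}
Under Assumptions S, R and D, the following bounds hold for all integers $n,k\geq2$, with constants that do not depend on $\pi$, $n$, $k$ or $w$.
\begin{enumerate}
\item[(i)] $\cR_n(\cP)\asymp\psi_n(b_n)$.
\item[(ii)] $\cR_n(\cP(w))\gtrsim\psi_n(b_{n,k})$ for every family $w$ of $k$ instruments.
\item[(iii)] $\cR_n(\cP(w^{(k)}))\lesssim\psi_n(b_{n,k})$.
\end{enumerate}
In particular, when $d=1$, the indicators of $k$ equal intervals are optimal, up to a constant, among all families of $k$ instruments.
\end{theorem}

\begin{proof}
Part (iii) is Lemma \ref{lem:est} in section \ref{sec:est}. Taking $k\geq1/b_n$ in it gives the upper bound in (i). If $1/k\leq b_n$, then (ii) follows from (i). It remains to prove the lower bound $\psi_n(b)$ in two situations:
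\begin{itemize}
\item[(C)] $b=b_n$, and the model is $\cP$;
\item[(U)] $b=1/k>b_n$, and the model is $\cP(w)$.
\end{itemize}
We may assume $d=1$. Indeed, take $X_2,\ldots,X_d$ uniform and independent of $(X_1,Y)$, with zero coefficients, and average the instruments over these variables. Put $\kappa=1/(nb)$ and $\Lambda=\log(e/b)$, and use the notation of Lemma \ref{lem:N}. By (\ref{BA}) and part (c) of that lemma, $D\leq2b$. Let $\eta=(\bar r-r)/4$ and $r_1=r+2\eta$.

\smallskip
\emph{Step 1: choice of a regression line.} We construct a line $m'$ allowed by Assumption R, a point $x^*\in[0,1]$, a probability density $q$ on $[0,1]$ with values in $[1/2,3/2]$, and a function $\zeta$ with $|\zeta|\leq1$. Writing
\[
z=m'-c^*,\qquad\varphi=(q-\zeta)/z,\qquad\sigma=\int_0^1\varphi\,dx,
\]
with $0/0=0$, they will satisfy
\begin{equation}\label{phi}
|\varphi(x)|\lesssim\frac1{b+|x-x^*|},\qquad|\sigma|\asymp\Lambda,
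\end{equation}
and
\begin{equation}\label{zeta}
\int\zeta=0\ \text{ and }\int\zeta^2\lesssim b\ \text{ in (C)},\qquad
\int w_s\zeta=0\ \text{ for all $s$ in (U)}.
\end{equation}
The bound $|\sigma|\lesssim\Lambda$ follows from the bound on $\varphi$, so only the reverse one needs proof.

Suppose first that $D\leq\eta b$. The lines $x\mapsto\ell+r_1(2x-1)$ with $|\ell|\leq\eta/2$ satisfy the constraints of Assumption R with a margin of at least $\eta$. Since $|c^*|\leq r+\eta$, the points where they cross the level $c^*$ fill an interval $J\subset[\eta/4,1-\eta/4]$ of length at least $\eta/2$. We use disjoint subintervals of $J$ of length $\eta b/8$.

In (C), take two such intervals $C$ and $C'$, and set $\zeta=\I_C-\I_{C'}$. In (U), take $k+1$ of them; they fit in $J$ because $(k+1)b\leq2$. The $k+1$ vectors $(\int_{C_i}w_s)_{s\leq k}$ of $\mathbb{R}^k$ are linearly dependent, so some nonzero combination $\zeta$ of the $\I_{C_i}$ is orthogonal to every $w_s$. After division by a coefficient of largest modulus, $|\zeta|\leq1$ and $\zeta=1$ on one of the intervals, which we call $C$. This gives (\ref{zeta}).

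In both situations, let $x^*$ be the midpoint of $C$, and let $m'$ be the line of the above family that crosses $c^*$ at $x^*$. Then $z=2r_1(x-x^*)$. Consider the two densities
\[
q_\pm(x)=1\pm\tfrac12\sgn(x-x^*)\,\I\{\eta b/16<|x-x^*|\leq\eta/4\}.
\]
Both equal $\zeta$ on $C$, which gives the bound on $\varphi$. The two corresponding values of $\sigma$ differ by $r_1^{-1}\log(4/b)\geq\Lambda$. We take for $q$ one with $|\sigma|\geq\Lambda/2$.

Suppose next that $\eta b<D\leq2b$, and take $q=1$ and $\zeta=0$. If $c^*>r$, let $m'(0)=-r_1$, $m'(1)=r$ and $x^*=1$. If $c^*<-r$, let $m'(0)=-r$, $m'(1)=r_1$ and $x^*=0$. Then $z$ has constant sign and $|z(x)|=D+(r+r_1)|x-x^*|$. So (\ref{phi}) holds, and (\ref{zeta}) is trivial.

\smallskip
\emph{Step 2: two laws.} Put $f=\varphi-\sigma q$. From (\ref{phi}) and $b\Lambda^2\lesssim1$ we get
\begin{equation}\label{f}
\int f=0,\qquad zf=q\,(1-\sigma z)-\zeta,\qquad|bf|\lesssim1,\qquad\int(bf)^2\lesssim b .
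\end{equation}
Let $\epsilon$ be a real number whose modulus is a small constant, and set
\[
t=\epsilon bA/2,\qquad m=m'+t\,(1-\sigma z).
\]
The function $m$ is affine and $|m-m'|\lesssim|\epsilon|$. It therefore satisfies Assumption R when $D\leq\eta b$. When $D>\eta b$ the only active constraint is at $x^*$, and we choose the sign of $\epsilon$ so that it is respected. Let $\alpha$ and $\alpha'$ be the coefficients of $m$ and $m'$. Comparing slopes gives
\begin{equation}\label{sep}
|\alpha-\alpha'|\geq2r\,|t\sigma|\gtrsim|\epsilon|\,\psi_n(b).
\end{equation}

Let $t_1=t/B^*$ if we are in (C) and $D\leq\eta b$, and let $t_1=0$ otherwise. In the first case $B^*\geq B-AD\geq(1-\eta)bA$, so $|t_1|\leq|\epsilon|$ always. Define
\[
p(x,y)=q(x)\,g(y\mid m(x)),\qquad
h(x,y)=\epsilon bf(x)u_0(y)-t_1\zeta(x)u_1(y),
\]
and $p'=p+h$. Clearly $(\alpha,p)\in\cP$. By (\ref{zeta}) and (\ref{f}), $|h|\lesssim|\epsilon|$ and
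\begin{equation}\label{marg}
\int h(x,y)\,dx=0\qquad\text{for every }y .
\end{equation}
Thus $p'$ is a density that satisfies Assumption D when $|\epsilon|$ is small. By (\ref{u01}) and (\ref{f}),
\[
\int\{y-m'(x)\}\,p'(x,y)\,\nu(dy)=tq\,(1-\sigma z)-tzf-t_1B^*\zeta=(t-t_1B^*)\,\zeta(x).
\]
In (C) the right side is zero, and in (U) it is orthogonal to the instruments. So $(\alpha',p')$ belongs to the model in both situations.

\smallskip
\emph{Step 3: distance between the observed laws.} By (\ref{marg}), the two laws of one observation coincide on $\{\delta=0\}$. On $\{\delta=1\}$ their densities are $\pi p$ and $\pi p'$. Their chi-square divergence is therefore
\[
\chi^2=\iint\frac{\pi h^2}{p}\,dx\,d\nu
\lesssim\kappa\int\{\epsilon^2(bf)^2+t_1^2\zeta^2\}\,dx
\lesssim\epsilon^2\kappa b=\frac{\epsilon^2}{n}.
\]
For $n$ observations the divergence is $(1+\chi^2)^n-1$, which is at most $1$ if $|\epsilon|$ is small. The total variation distance $\mathrm{TV}$ is then at most $1/2$. Le Cam's two-point inequality,
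\[
E_p|\widehat\alpha-\alpha|+E_{p'}|\widehat\alpha-\alpha'|\geq(1-\mathrm{TV})\,|\alpha-\alpha'|,
\]
and (\ref{sep}) complete the proof.
\end{proof}

The first consequence measures how many unconditional restrictions are needed to stand in for the conditional one.

\begin{corollary}\label{cor:k}
Let Assumptions S, R and D hold.
\begin{enumerate}
\item[(a)] Every family $w$ of $k\geq2$ instruments has $\cR_n(\cP(w))\gtrsim A(1/n)/k$, and $\cR_n(\cP(w^{(2)}))\lesssim A(1/n)$.
\item[(b)] Let $d=1$ and $k_n\geq2$. Families of $k_n$ instruments with minimax risk $O(\cR_n(\cP))$ exist if and only if $\liminf k_nb_n>0$.
\item[(c)] For every $\pi$, $b_n\geq n^{-1/5}/3$. Hence $O(n^{d/5})$ instruments always give a minimax risk of the same order as $\cR_n(\cP)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $b\leq1$, Lemma \ref{lem:N}(a) gives
\[
bA(1/n)\leq\psi_n(b)\leq\sqrt b\,\log(e/b)\,A(1/n)\lesssim A(1/n),
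\]
which proves (a). With $\lambda=b_{n,k}/b_n$, the same lemma gives
\[
\frac{\sqrt\lambda}{1+\log\lambda}\leq\frac{\psi_n(b_{n,k})}{\psi_n(b_n)}\leq\lambda,
\]
which proves (b). For (c), take $\kappa=1/(nb_n)$. Lemma \ref{lem:N}(a) and (\ref{BA}) give $(1\wedge\sqrt\kappa)/2\leq B(\kappa)\leq4b_n^2$. So either $b_n^2\geq1/8$ or $b_n^5\geq1/(64n)$.
\end{proof}

The second consequence locates the boundary of the regular theory.

\begin{corollary}\label{cor:root}
Let Assumptions S, R and D hold, with $\pi$ fixed. If $\int d\nu/\pi<\infty$, then $\cR_n(\cP)=O(n^{-1/2})$. Otherwise $\sqrt n\,\cR_n(\cP)\to\infty$.
\end{corollary}

\begin{proof}
The Cauchy--Schwarz inequality gives $A(\kappa)^2\leq\kappa\int d\nu/\pi$, so the first claim follows from Corollary \ref{cor:k}(a). Now let the integral be infinite, and put $v_j=1/(\pi+1/j)$. For fixed $j$ and small $\kappa$, the function $(\kappa/\int v_j\,d\nu)^{1/2}v_j$ belongs to $U_\kappa$. Hence $A(\kappa)/\sqrt\kappa\to\infty$ as $\kappa\to0$. By Corollary \ref{cor:k}(c), $\kappa_n=1/(nb_n)\to0$. For large $n$,
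\[
n\,\psi_n(b_n)^2\geq\frac{A(\kappa_n)B(\kappa_n)}{\kappa_n}\geq\frac{A(\kappa_n)}{2\sqrt{\kappa_n}},
\]
and the right side tends to infinity.
\end{proof}

\begin{remark}\label{rem:cc}
The second restriction in (\ref{hp}) does not involve $\alpha$, but any gain over $A(1/n)$ depends on the incomplete cases. Suppose that $\int\pi\,d\nu>0$ and that one receives only a fixed number, at most $n\int\pi\,d\nu$, of independent draws of $(X,Y)$ given $\delta=1$. Let $u\geq0$ attain $A=A(1/n)$, and take
\[
p=g(y\mid r_1(2x_1-1)),\qquad p'=(p+\epsilon u)/(1+\epsilon A),
\]
with $r_1=(r+\bar r)/2$ and a small $\epsilon>0$. Both laws belong to the model, and their slopes differ by the factor $1+\epsilon A$. The chi-square divergence between the complete-case laws is $\lesssim\epsilon^2/(n\int\pi\,d\nu)$. The minimax risk in this experiment is therefore $\gtrsim A(1/n)$.
\end{remark}

\section{Rate optimal estimation}\label{sec:est}

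Fix $k\geq2$, and put $b=b_{n,k}$ and $\kappa=1/(nb)$. Let $c\in[-r,r]$ attain the minimum in $B(\kappa)$. Let $\omega_0$ and $\omega_1$ be the functions given by Lemma \ref{lem:N}(b) for $v=1$ and $v=y-c$; they are clipped inverse probability weights. Split the sample into two parts of size at least $n/3$. For a part $I$, a bounded function $a$ and $j=0,1$, define
\[
\mu_j(a)=E[(Y-c)^ja(X)],\qquad
\widehat\mu_j(a)=\frac1{|I|}\sum_{i\in I}\delta_i\,\omega_j(Y_i)\,a(X_i).
\]
In the model $\cP(w^{(k)})$,
\begin{equation}\label{mom}
\mu_1(a)=\mu_0\big(a\,(m_\alpha-c)\big)\quad\text{whenever $a$ is constant on each cube.}
\end{equation}

Let $\mathcal{O}$ be the collection of the $2^d$ boxes obtained by cutting every axis at $\lfloor k/2\rfloor/k$. Write $x^\circ$ for the center of the cube that contains $x$, and $\xi(x)=(1,x_2,\ldots,x_d)^\top$. The procedure uses two positive constants $b_0$ and $g_0$, which depend only on $d$, $r$ and $M$ and are fixed in the Appendix.

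\begin{enumerate}
\item With the first part of the sample, let $\widetilde\alpha$ minimize
\[
\sum_{O\in\mathcal{O}}\big|\widehat\mu_1(\I_O)-\widehat\mu_0\big(\I_O\,(m_\vartheta-c)\big)\big|
\]
over $\vartheta\in\Theta$. If $b>b_0$, return $\widehat\alpha=\widetilde\alpha$.

\item Otherwise set $\widetilde z=m_{\widetilde\alpha}-c$ and $z^\circ(x)=\widetilde z(x^\circ)$, and define
\[
a_1(x)=\frac{\I\{|z^\circ(x)|\leq3b\}}{b}\,\xi(x^\circ),\qquad
a_2=\frac{z^\circ}{(z^\circ)^2+b^2},\qquad a_3=a_2\widetilde z-1 .
\]

\item With the second part of the sample, compute $\widehat G=\widehat\mu_0(a_1\xi^\top)$ and
\begin{align*}
\widehat\beta&=\widehat G^{-1}\{\widehat\mu_1(a_1)-\widehat\mu_0(a_1\widetilde z)\},\\
1+\widehat s&=\widehat\mu_1(a_2)-\widehat\mu_0(a_3)-\widehat\beta^{\top}\widehat\mu_0(a_2\xi).
\end{align*}
Use $\widehat\beta=0$ instead if the least singular value of $\widehat G$ is below $g_0/2$.

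\item Define $\widehat\alpha$ by $m_{\widehat\alpha}-c=(1+\widehat s)\,\widetilde z+\widehat\beta^{\top}\xi$.
\end{enumerate}

The instrument $a_1$ locates the hyperplane $\{m_\alpha=c\}$, and $a_2$ gives the slope across it. In the equation for $a_2$ the slope is multiplied by $\mu_0(a_2\widetilde z)=1+\mu_0(a_3)$. The constant $1$ is known, whereas its weighted estimate could have an error of order $A(\kappa)$. Only the small remainder $\mu_0(a_3)$ is estimated. This is a simple form of the augmentation of Robins, Rotnitzky and Zhao (1994), and it is where the number of incomplete cases is used; compare Remark \ref{rem:cc}.

\begin{lemma}\label{lem:est}
Under Assumptions S, R and D, $E|\widehat\alpha-\alpha|\lesssim\psi_n(b_{n,k})$ for every $(\alpha,p)\in\cP(w^{(k)})$.
\end{lemma}

The proof is in the Appendix. Step 3 uses only $d+1$ instruments, but it selects them from the data. Corollary \ref{cor:k} counts the restrictions that must be valid for such a selection to be possible.

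\section{Applications}\label{sec:appl}

We evaluate the bounds for a selection probability with an isolated zero, and for a design that samples only the two tails. Assumptions S, R and D remain in force. By (\ref{mono}), any $b$ with $F_n(b)\asymp1$ satisfies $b\asymp b_n$, so it suffices to know the orders of $A$ and $B$.

\subsection{A zero of finite order}

Let $\pi(y)\asymp|y-y_0|^\gamma$, with $\gamma>0$ and $|y_0|\leq r$. In this subsection the constants may also depend on $\pi$. For small $\kappa$, put $\varrho=\kappa^{1/(1+\gamma)}$ and $I_j=\int_\varrho^1t^{2j-\gamma}\,dt$. Then
\begin{equation}\label{AB}
A(\kappa)\asymp(\kappa I_0)^{1/2},\qquad B(\kappa)\asymp(\kappa I_1)^{1/2}.
\end{equation}
For the upper bounds, take $c=y_0$. Use $|u|\leq1$ on $|y-y_0|\leq\varrho$, the Cauchy--Schwarz inequality elsewhere, and $\varrho^{2j+2}\lesssim\kappa I_j$. For the lower bounds, a small constant multiple of
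\[
(\kappa/I_j)^{1/2}\,(y-y_0)^j\,|y-y_0|^{-\gamma}\,\I\{\varrho<|y-y_0|<1-r\}
\]
belongs to $U_\kappa$. For $j=1$ this function has integral zero, so its integral against $y-c$ does not depend on $c$. This proves (\ref{AB}).

Solving $F_n(b)\asymp1$ gives the following orders, where $L=\log n$. The last column is $A(1/n)$, the best rate for a fixed finite set of instruments.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c}
 & $1/b_n$ & $\cR_n(\cP)$ & fixed instruments\\ \hline
$\gamma<1$ & $1$ & $n^{-1/2}$ & $n^{-1/2}$\\
$\gamma=1$ & $L^{1/2}$ & $n^{-1/2}L^{1/4}\log L$ & $n^{-1/2}L^{1/2}$\\
$1<\gamma<3$ & $n^{(\gamma-1)/(3\gamma+1)}$ & $n^{-(\gamma+1)/(3\gamma+1)}L$ & $n^{-1/(\gamma+1)}$\\
$\gamma=3$ & $n^{1/5}L^{-2/5}$ & $n^{-2/5}L^{13/10}$ & $n^{-1/4}$\\
$\gamma>3$ & $n^{1/(\gamma+2)}$ & $n^{-2/(\gamma+2)}L$ & $n^{-1/(\gamma+1)}$
\end{tabular}
\end{center}

For every $\gamma>1$ the conditional restriction gains a power of $n$. When $d=1$, the column $1/b_n$ is the order of the number of instruments needed to secure the whole gain. The row $\gamma=3$ shows that the exponent $1/5$ in Corollary \ref{cor:k}(c) cannot be lowered.

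The gain disappears if $|y_0|>r$. In that case $|y-c|$ is bounded below near $y_0$, uniformly in $|c|\leq r$, and $\pi$ is bounded below elsewhere. So $A\lesssim B+\sqrt\kappa\lesssim B$ for $\kappa\leq1$. It follows that $b_n\asymp1$ and $\cR_n(\cP)\asymp A(1/n)$.

\subsection{Two-tail sampling}

Let $\pi(y)=\I\{|y|>\tau\}$ with $0<\tau\leq1/2$. The constants in Theorem \ref{thm} do not depend on $\pi$, so $\tau$ may vary with $n$. For $\kappa\leq1$,
\[
A(\kappa)\asymp\tau+\sqrt\kappa,\qquad B(\kappa)\asymp\tau^2+\sqrt\kappa .
\]
The upper bounds follow as before. For the lower bounds, take $u$ equal to $1$ on $[-\tau,\tau]$ and to $\sqrt\kappa$ elsewhere, and then $u\sgn(y)$. There are three regimes.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c}
 & $1/b_n$ & $\cR_n(\cP)$ & fixed instruments\\ \hline
$\tau\leq n^{-1/2}$ & $1$ & $n^{-1/2}$ & $n^{-1/2}$\\
$n^{-1/2}\leq\tau\leq n^{-1/5}$ & $(n\tau^2)^{1/3}$ & $(\tau/n)^{1/3}\log(en\tau^2)$ & $\tau$\\
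$\tau\geq n^{-1/5}$ & $1/\tau$ & $\tau^2\log(1/\tau)$ & $\tau$
\end{tabular}
\end{center}

For fixed $\tau$, no estimator is uniformly consistent. The conditional restriction still reduces the irreducible error from order $\tau$ to order $\tau^2\log(1/\tau)$. Increasing the sample size beyond $\tau^{-5}$ does not change the order of the risk.

\section{Appendix}

\subsection{Additional proofs}

\begin{proof}[Proof of Lemma \ref{lem:N}]
(a) The first claim follows from $U_\kappa\subset U_{\lambda\kappa}\subset\sqrt\lambda\,U_\kappa$. Membership of $u$ in $U_\kappa$ depends only on $|u|$, so $N_\kappa(v)$ is monotone in $|v|$. Hence $B\leq N_\kappa(y)\leq A\leq1$. The choice $u=(1\wedge\sqrt\kappa)\sgn(y-c)$ gives $N_\kappa(y-c)\geq(1\wedge\sqrt\kappa)/2$ for every real $c$. Finally, let $u\geq0$ attain $A$. Since $\nu\{|y-c|<A/2\}\leq A/2$,
\[
N_\kappa(y-c)\geq\int|y-c|\,u\,d\nu\geq\frac A2\Big(A-\frac A2\Big)=\frac{A^2}4 .
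\]

(b) If $\int\pi\,\I\{v\neq0\}\,d\nu\leq\kappa$, then $\sgn(v)\in U_\kappa$ and we take $\omega=0$. Otherwise, for $\lambda>0$, let $u_\lambda=\sgn(v)\min(1,\lambda|v|/\pi)$, with $u_\lambda=\sgn(v)$ where $\pi=0$. By dominated convergence there is a $\lambda$ such that $\int\pi u_\lambda^2\,d\nu=\kappa$. Take $\omega=u_\lambda/\lambda$. The function $v-\pi\omega$ vanishes where $|u_\lambda|<1$. Elsewhere it is zero or has the sign of $u_\lambda$. Therefore
\[
|v-\pi\omega|=(v-\pi\omega)u_\lambda,\qquad
\Big(\kappa\int\pi\omega^2\,d\nu\Big)^{1/2}=\frac\kappa\lambda=\int\pi\omega u_\lambda\,d\nu .
\]
The expression in (b) thus equals $\int vu_\lambda\,d\nu\leq N_\kappa(v)$.

(c) The function $c\mapsto N_\kappa(y-c)$ is convex, positive and coercive, so $c^*$ exists and $B^*>0$. The triangle inequality gives
\[
N_\kappa(y-c)-B^*\leq A\,|c-c^*|\leq N_\kappa(y-c)+B^* .
\]
Together with $B^*\leq B$, this yields the two inequalities involving $D$. The set
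\[
\mathcal{K}=\Big\{\Big(\int u\,d\nu,\ \int(y-c^*)u\,d\nu\Big):u\in U_\kappa\Big\}
\]
is compact and convex. The function $t\mapsto\max_{(s_1,s_2)\in\mathcal{K}}(s_2-ts_1)$ is minimal at $t=0$. Its subdifferential there is $\{-s_1:(s_1,B^*)\in\mathcal{K}\}$, which must contain $0$. So some $u_1\in U_\kappa$ has $\int u_1\,d\nu=0$ and $\int(y-c^*)u_1\,d\nu=B^*$.

Now let $u$ attain $A$, and put $\theta=\int(y-c^*)u\,d\nu/B^*\in[-1,1]$. Then $u_0=(u-\theta u_1)/2$ belongs to $U_\kappa$, with $\int u_0\,d\nu=A/2$ and $\int(y-c^*)u_0\,d\nu=0$. This proves (\ref{u01}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:est}]
Write $A=A(\kappa)$, $\Lambda=\log(e/b)$ and $\mathcal{E}_j=\widehat\mu_j-\mu_j$. For a function $a$ on $[0,1]^d$, let $\|a\|_b=\|a\|_{L^1(dx)}+\sqrt b\,\|a\|_{L^2(dx)}$. For nonrandom $a$,
\begin{align*}
|E\,\mathcal{E}_j(a)|&\leq M\|a\|_{L^1}\int|(y-c)^j-\pi\omega_j|\,d\nu,\\
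\operatorname{Var}\mathcal{E}_j(a)&\leq3Mb\,\|a\|_{L^2}^2\ \kappa\int\pi\omega_j^2\,d\nu .
\end{align*}
By Lemma \ref{lem:N}(b) and (\ref{BA}),
\begin{equation}\label{err}
\{E|\mathcal{E}_j(a)|^2\}^{1/2}\lesssim b^jA\,\|a\|_b,\qquad j=0,1 .
\end{equation}

\emph{The preliminary estimator.} By (\ref{mom}), the population version of the criterion in step 1 is $\sum_O|\mu_0(\I_O\,\ell)|$, where $\ell=m_\alpha-m_\vartheta$. Let $x^0$ be the common corner of the boxes; its coordinates lie in $[1/3,1/2]$. Write
\[
\ell(x)=\ell(x^0)+\sum_{j=1}^d(\alpha_j-\vartheta_j)(x_j-x^0_j).
\]
On one of the boxes these $d+1$ terms are all nonnegative or all nonpositive. By Assumption D, the population criterion is therefore $\gtrsim|\alpha-\vartheta|$, and it vanishes at $\vartheta=\alpha$.

The set $\Theta$ is bounded. So, uniformly in $\vartheta$, the sample and population criteria differ by at most a constant times the sum of the variables $|\mathcal{E}_1(\I_O)|$, $|\mathcal{E}_0(\I_O)|$ and $|\mathcal{E}_0(x_j\I_O)|$. With $\Delta=|\widetilde\alpha-\alpha|$, (\ref{err}) gives
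\begin{equation}\label{pilot}
E\Delta^2\lesssim A^2 .
\end{equation}
If $b>b_0$, then $A\leq\psi_n(b)/b_0$ and the lemma is proved. From now on let $b\leq b_0$. Let $E_2$ denote expectation given the first part of the sample.

\emph{The instruments.} Since $\widetilde\alpha_1\geq2r$, there is a unique pair $(s,\beta)$ such that
\[
m_\alpha-c=(1+s)\,\widetilde z+\beta^\top\xi,\qquad\text{and}\qquad|s|+|\beta|\lesssim\Delta .
\]
Assumption R implies $\widetilde\alpha_1\leq2$ and $\sum_{j\geq2}|\widetilde\alpha_j|\leq1$. Hence $|z^\circ-\widetilde z|\leq2/k\leq2b$. The set $S=\{|z^\circ|\leq3b\}$ therefore lies between $\{|\widetilde z|\leq b\}$ and $\{|\widetilde z|\leq5b\}$.

For each $(x_2,\ldots,x_d)$, the map $x_1\mapsto\widetilde z(x)$ has a root in $[0,1]$, because $|c|\leq r$. Its slope lies in $[2r,2]$. So every $x_1$-section of $S$ has length between $b/2$ and $5b/r$. It follows that
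\[
\mu_0(b^{-1}\I_S\,\xi\xi^\top)\geq\frac1{2M}\int\xi\xi^\top dx
\]
in the order of symmetric matrices. Let $2g_0>0$ be the least eigenvalue of the right side. The matrix $G=\mu_0(a_1\xi^\top)$ differs from the left side by at most a constant times $1/k\leq b$. We fix $b_0$ so small that the least singular value of $G$ is at least $g_0$.

Next, $a_3=\{z^\circ(\widetilde z-z^\circ)-b^2\}/\{(z^\circ)^2+b^2\}$. This gives
\[
|a_2|\lesssim\frac1{b+|\widetilde z|},\qquad|a_3|\lesssim\frac b{b+|\widetilde z|}.
\]
Integrating first in $x_1$, we obtain
\begin{equation}\label{norms}
\|a_1\|_b\lesssim1,\qquad\|a_1\widetilde z\|_b\lesssim b,\qquad\|a_2\|_b\lesssim\Lambda,\qquad\|a_3\|_b\lesssim b\Lambda .
\end{equation}
The same bounds hold after multiplication by a component of $\xi$. Since $a_1$ and $a_2$ are constant on each cube, (\ref{mom}) yields
\begin{align}
\mu_1(a_1)&=(1+s)\,\mu_0(a_1\widetilde z)+G\beta,\label{e1}\\
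\mu_1(a_2)&=(1+s)\{1+\mu_0(a_3)\}+\beta^\top\mu_0(a_2\xi).\label{e2}
\end{align}

\emph{The error of $\widehat\beta$.} When $\widehat G$ is inverted in step 3, (\ref{e1}) gives
\[
\widehat G(\widehat\beta-\beta)=\mathcal{E}_1(a_1)-\mathcal{E}_0(a_1\widetilde z)+s\,\mu_0(a_1\widetilde z)-(\widehat G-G)\beta .
\]
Otherwise $\|\widehat G-G\|\geq g_0/2$, so $|\widehat\beta-\beta|=|\beta|\lesssim\|\widehat G-G\|\,|\beta|$. We combine the two cases and use (\ref{err}), (\ref{norms}) and $A\leq4b$:
\begin{equation}\label{beta}
\{E_2|\widehat\beta-\beta|^2\}^{1/2}\lesssim bA+b\Delta+A\Delta\lesssim b\,(A+\Delta).
\end{equation}

\emph{The error of $\widehat s$.} By (\ref{e2}),
\[
\widehat s-s=\mathcal{E}_1(a_2)-\mathcal{E}_0(a_3)+s\,\mu_0(a_3)
-\beta^\top\mathcal{E}_0(a_2\xi)-(\widehat\beta-\beta)^\top\widehat\mu_0(a_2\xi).
\]
By (\ref{err}) and (\ref{norms}), the first four terms have conditional absolute means $\lesssim bA\Lambda$, $bA\Lambda$, $b\Delta\Lambda$ and $A\Delta\Lambda$ respectively. Also $E_2|\widehat\mu_0(a_2\xi)|^2\lesssim\Lambda^2$. By (\ref{beta}) and the Cauchy--Schwarz inequality, the last term has conditional absolute mean $\lesssim b(A+\Delta)\Lambda$. Therefore
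\[
E_2|\widehat\alpha-\alpha|\lesssim E_2|\widehat s-s|+E_2|\widehat\beta-\beta|\lesssim b\,(A+\Delta)\,\Lambda .
\]
Taking expectations and using (\ref{pilot}) gives $E|\widehat\alpha-\alpha|\lesssim bA\Lambda=\psi_n(b)$.
\end{proof}

\subsection{Contraction property when $1/\pi$ is integrable}

Let $(\alpha,p)\in\cP$, $\varepsilon=Y-m_\alpha(X)$, $W=(Y,X_2,\ldots,X_d)$ and $H=\int d\nu/\pi$. In HP, each component of the efficient instrument solves an affine equation whose linear part is
\[
Ta=\frac{E\{(1/\pi-1)\,E[a(X)\varepsilon\mid W]\,\varepsilon\mid X\}}{E(\varepsilon^2/\pi\mid X)} .
\]
Suppose that $H<\infty$, and use the inner product $\langle a,\bar a\rangle=E[a\bar a\,\varepsilon^2/\pi]$. Then
\[
\langle Ta,\bar a\rangle=E\{(1/\pi-1)\,E(a\varepsilon\mid W)\,E(\bar a\varepsilon\mid W)\}.
\]
So $T$ is symmetric and nonnegative, and Jensen's inequality gives $\langle Ta,a\rangle\leq\langle a,a\rangle-E[a^2\varepsilon^2]$. By Assumption D, $E(\varepsilon^2/\pi\mid X)\leq4M^2H$ and $E(\varepsilon^2\mid X)\geq1/(3M^2)$. Hence
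\[
\|T\|\leq1-\frac1{12M^4H},
\]
and the successive approximations of HP converge geometrically even when $\inf\pi=0$.

Suppose instead that $H=\infty$. Since $(y-m)^2+(y-m')^2\geq(m-m')^2/2$, the integral $\int(y-m)^2\pi^{-1}d\nu$ is finite for at most one value of $m$. The variable $m_\alpha(X)$ has no atom, so $E(\varepsilon^2/\pi\mid X)=\infty$ almost surely and $T$ is not defined. By Corollary \ref{cor:root}, no other procedure has a uniform risk of order $n^{-1/2}$ in this case.

\section*{References}
\begin{description}
\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{Journal of Econometrics} 34, 305--334.
\item Donald, S.G., Imbens, G.W. and Newey, W.K. (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. \emph{Journal of Econometrics} 117, 55--93.
\item Donoho, D.L. and Liu, R.C. (1991). Geometrizing rates of convergence, II. \emph{Annals of Statistics} 19, 633--667.
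\item Dorn, J. (2025). How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273.
\item Fankhauser, M. and Peled, G.J. (2026). Sharp identification for regressions with interval-observed and missing covariates. arXiv:2611.03345.
\item Hristache, M. and Patilea, V. (2011). Semiparametric efficiency bounds for seemingly unrelated conditional moment restrictions. arXiv:1111.6428.
\item Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} 78, 2021--2042.
\item Ma, C., Zhu, B., Jiao, J. and Wainwright, M.J. (2022). Minimax off-policy evaluation for multi-armed bandits. \emph{IEEE Transactions on Information Theory} 68; arXiv:2101.07781.
\item Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. \emph{Journal of the American Statistical Association} 115, 1851--1860.
\item Mou, W., Ding, P., Wainwright, M.J. and Bartlett, P.L. (2023). Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency. arXiv:2301.06240.
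\item Risebrow, B.M. and Berrett, T.B. (2026). Semi-supervised linear regression with missing covariates. arXiv:2602.13729.
\item Robins, J.M., Rotnitzky, A. and Zhao, L.P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association} 89, 846--866.
\item Tao, R., Zeng, D. and Lin, D.Y. (2020). Optimal designs of two-phase studies. \emph{Journal of the American Statistical Association} 115, 1946--1959.
\item Wang, Y.-X., Agarwal, A. and Dud\'{\i}k, M. (2017). Optimal and adaptive off-policy evaluation in contextual bandits. \emph{Proceedings of the 34th International Conference on Machine Learning}.
\item Yu, M. and Nan, B. (2006). A revisit of semiparametric regression models with missing data. \emph{Statistica Sinica} 16, 1193--1212.
\end{description}

\end{document}
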